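# Exact Stepsize Conditions for the Last-iterate Convergence of Shuffling Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite sums of smooth, lower bounded, non-convex losses, the last iterate of a shuffling gradient method is known to become stationary when $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^3<\infty$, whatever the data order. We determine the exact condition for stepsizes that are non-increasing, vanishing and non-summable. Without momentum, convergence of the loss and of the gradient norm is guaranteed on all such problems if and only if $\sum_t\alpha_t^q<\infty$. Here $q=2$ for sampling with replacement, $q=3$ for a fixed order, $q=4$ for random reshuffling, and $q=5$ when a fixed permutation alternates with its reverse. No rule for choosing permutations improves on $q=5$.

The sufficient conditions for the shuffling schemes also hold for the shuffling momentum gradient method with any momentum parameter in $[0,1)$. They need neither second derivatives nor a variance bound. For necessity, we construct coercive problems in dimension two or three, depending on the stepsizes, on which the loss of the method without momentum tends to infinity. Under independent sampling or reshuffling, this happens with probability arbitrarily close to one. As a by-product, random reshuffling with $\alpha_t=\gamma/t^{1/3}$ has average squared gradient norm $\mathcal O(1/T^{2/3})$, with no logarithmic loss.

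**Keywords:** Shuffling gradient methods, random reshuffling, last-iterate convergence, Robbins-Monro conditions, non-convex optimization

## 1. Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

with smooth and possibly non-convex losses $f_i$. Stochastic gradient descent (SGD) draws independent uniform indices $i_t$ and sets

$$\tilde x_t=\tilde x_{t-1}-\alpha_t\nabla f_{i_t}(\tilde x_{t-1}).\tag{2}$$

Shuffling methods instead visit every loss once per epoch. The order may be prescribed (incremental gradient, IG), drawn once (shuffle once, SO), or drawn afresh in each epoch (random reshuffling, RR).

Since one normally returns the last iterate, the basic guarantee to ask for is

$$F(\tilde x_T)\text{ converges to a finite limit}\qquad\text{and}\qquad\lim_{T\to\infty}\|\nabla F(\tilde x_T)\|=0.\tag{3}$$

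For SGD, this follows from the conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ of Robbins and Monro (1951). Liang and Xu (2025) prove (3) for the shuffling momentum gradient (SMG) method with cubes in place of squares. Their condition is the same for all orders. In their analysis, uniform sampling improves only the dependence of a rate on $n$.

This leaves two questions. Is the summability condition really needed? Does the order of the data affect which stepsizes are safe? We show that both answers are yes, and we find the exact conditions.

### 1.1 Related work

For SGD, (3) is established by Bertsekas and Tsitsiklis (2000), and under a weaker noise assumption by Li and Milzarek (2022). For shuffling methods, Nguyen et al. (2021) obtain $\liminf_T\|\nabla F(\tilde x_T)\|=0$ under $\sum\alpha_t^3<\infty$. The full limit is proved under the same condition by Li et al. (2023) without momentum, by Liang and Xu (2025) for SMG, and by Qiu et al. (2026) for heavy-ball and Nesterov momentum. To our knowledge, no weaker condition was available for any shuffling scheme on this problem class.

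Additional structure can replace summability. If the iterates are known to be bounded and the critical values of $F$ have empty interior, the differential equation method applies to any vanishing, non-summable stepsizes of a shuffling method (Benaïm, 1999). Josz and Lai (2023) prove stability for coercive tame functions. The recent examples of Kong (2026) and of Mordukhovich and Pérez-Aros (2026) concern iterates that fail to converge to a single point. In our examples the loss itself diverges.

Our sufficient conditions build on an idea of Smith et al. (2021), who use backward error analysis to show that the mean RR epoch follows a modified loss; see also Beneventano (2023). Reversing the order is studied by Rajput et al. (2022). Nguyen et al. (2026) show that pairing a permutation with its reverse cancels the order-dependent second-order term. These expansions use higher derivatives of the losses. We construct a modified loss that gains one order of accuracy when the gradients are merely Lipschitz.

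Our stochastic counterexamples adapt the principle of a Brownian ratchet (Reimann, 2002). The barrier at $q=5$ is analogous to the order barrier for splitting methods with positive steps (Sheng, 1989; Suzuki, 1991), although we do not use that result.

### 1.2 Contribution

Throughout, the losses are smooth and lower bounded, and the stepsizes are non-increasing, vanishing and non-summable.

- We prove (3) for SMG with RR under $\sum\alpha_t^4<\infty$, and for SMG with an alternating order under $\sum\alpha_t^5<\infty$ (Theorem 1).
- For these two schemes, the horizon-free stepsize $\gamma/t^{1/3}$ gives the rate $\mathcal O(1/T^{2/3})$ for the average squared gradient norm (Theorem 2).
- Without momentum, both conditions are necessary. So are the known conditions for SGD and for fixed orders. This remains true for coercive objectives with bounded gradient noise (Theorem 3).
- If $\sum\alpha_t^5=\infty$, there is a problem on which the method without momentum diverges for every sequence of permutations (Theorem 3(d)).

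**Table 1:** Conditions that guarantee (3) for the methods without momentum.

| Sampling | Known sufficient condition | Exact condition | Range of $p\le1$ for $\alpha_t=\gamma/t^p$ |
|---|---|---|---|
| With replacement | $\sum\alpha_t^2<\infty$ | $\sum\alpha_t^2<\infty$ | $p>1/2$ |
| IG, SO, or worst-case orders | $\sum\alpha_t^3<\infty$ | $\sum\alpha_t^3<\infty$ | $p>1/3$ |
| RR | $\sum\alpha_t^3<\infty$ | $\sum\alpha_t^4<\infty$ | $p>1/4$ |
| Alternating, or best possible orders | $\sum\alpha_t^3<\infty$ | $\sum\alpha_t^5<\infty$ | $p>1/5$ |

### Notations

We write $[n]=\{1,\dots,n\}$ and

$$G(x)=\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|,\qquad h_t=nL\alpha_t,\qquad a_t=(1-\beta)\alpha_t,$$

where $L$ is the smoothness constant and $\beta$ the momentum parameter. The letters $c,C$ denote positive constants that depend at most on $\beta$ and may change between lines. The notation $A\lesssim B$ means $A\le CB$. Sums over $i\ne j$ run over ordered pairs.

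## 2. Algorithm and Assumptions

### 2.1 Shuffling momentum gradient algorithm

The following method is due to Tran et al. (2021). For $\beta=0$ it is the plain shuffling gradient method.

> **Algorithm 1 (SMG).** Choose $\tilde x_0\in\mathbb R^d$ and $\beta\in[0,1)$, and set $v_0=0$. For $t=1,2,\dots$:
>
> 1. Set $x_0^t=\tilde x_{t-1}$ and select a permutation $\pi^t$ of $[n]$.
> 2. For $i=0,\dots,n-1$, set $g_i^t=\nabla f_{\pi^t(i+1)}(x_i^t)$ and $x_{i+1}^t=x_i^t-\alpha_t\big(\beta v_{t-1}+(1-\beta)g_i^t\big)$.
> 3. Set $\tilde x_t=x_n^t$ and $v_t=\frac1n\sum_{i=0}^{n-1}g_i^t$.

Under RR, the permutations are independent and uniform. Under the *alternating order*, $\pi^t$ is one fixed permutation $\pi$ for odd $t$, and its reverse $\bar\pi$ for even $t$.

### 2.2 Basic assumptions

We call $\{\alpha_t\}$ *admissible* if it is positive and non-increasing, $\alpha_t\to0$, and $\sum_t\alpha_t=\infty$.

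**Assumption 1** *Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.*

After adding a constant, we may take $f_i\ge0$. Then $\|\nabla f_i\|^2\le2Lf_i$, so

$$\|\nabla F\|^2\le G^2\le2LF.\tag{4}$$

Our convergence results use only Assumption 1. The counterexamples also satisfy the following condition, which implies the weak growth and coercivity conditions of Liang and Xu (2025).

**Assumption 2** *$F$ is coercive and $\sup_{x,i}\|\nabla f_i(x)-\nabla F(x)\|<\infty$.*

## 3. Convergence and Convergence Rate Analysis for Non-convex Objectives

The proofs for this section are in Appendix B.

For a permutation $\pi$, let $s_i^\pi(x)$ be the sum of $\nabla f_j(x)$ over the indices $j$ that $\pi$ visits before $i$. Call a law $P$ on permutations *balanced* if $j$ precedes $i$ with probability $1/2$ for all $i\ne j$. For $a\ge0$, define

$$b_a^\pi(x)=\frac1n\sum_{i}\nabla f_i\big(x-as_i^\pi(x)\big),\qquad b_a(x)=\mathbb E_{\pi\sim P}\,b_a^\pi(x),$$

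$$\Phi_a(x)=\frac1n\sum_{i}\mathbb E_{\pi\sim P}\,f_i\big(x-as_i^\pi(x)\big)+\frac a{4n}\sum_{i\ne j}\langle\nabla f_i(x),\nabla f_j(x)\rangle.\tag{5}$$

The field $b_a$ approximates the mean direction of an epoch. The function $\Phi_a$ need not be differentiable, but it serves as a potential for $b_a$.

**Lemma 1** *Let Assumption 1 hold, let $P$ be balanced, and let $0\le naL\le h\le1$. For all $x,x'$,*

$$\big|\Phi_a(x')-\Phi_a(x)-\langle b_a(x),x'-x\rangle\big|\le3L\|x'-x\|^2+h^2G(x)\|x'-x\|.$$

With $F$ in place of $\Phi_a$, the last term would contain $h$ instead of $h^2$. This gain of one order is the source of our improvements.

For the alternating order, let $P$ be uniform on $\{\pi,\bar\pi\}$, and let a *block* consist of an odd epoch and its successor. In all other cases, let $P$ be uniform on all permutations, and let a block be one epoch. Both laws are balanced. As is customary for momentum methods, we work with a shifted iterate,

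$$\hat x_t=\tilde x_t-n\beta\alpha_{t+1}v_t.$$

For a block that begins with epoch $t$, abbreviate

$$x=\hat x_{t-1},\quad v=v_{t-1},\quad h=h_t,\quad a=a_t,\quad b=b_a(x),\quad G=G(x).$$

A subscript $+$ denotes the corresponding quantity for the next block.

**Lemma 2** *Let Assumption 1 hold and let the stepsizes be non-increasing. Set $q=3$ for arbitrary orders, $q=4$ for RR, and $q=5$ for the alternating order. There are $K,\bar h>0$, depending only on $\beta$, such that for $h\le\bar h$ the quantity $\Lambda=L\Phi_a(x)+Kh^3\|v\|^2$ satisfies $\Lambda\ge LF(x)/2$ and*

$$\mathbb E[\Lambda_+\mid\text{past}]\le\big(1+C(h^q+h-h_+)\big)\Lambda-ch\|b\|^2.\tag{6}$$

*For $q=3$ and $q=5$, this holds without the expectation.*

### 3.1 Last-iterate convergence

We use the following special case of a classical theorem.

**Proposition 1 (Robbins and Siegmund, 1971)** *Let $\Lambda_j,W_j\ge0$ be adapted to a filtration $\{\mathcal F_j\}$, and let $\epsilon_j\ge0$ be summable constants. If $\mathbb E[\Lambda_{j+1}\mid\mathcal F_j]\le(1+\epsilon_j)\Lambda_j-W_j$, then almost surely $\Lambda_j$ has a finite limit and $\sum_jW_j<\infty$.*

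**Theorem 1** *Let Assumption 1 hold, let $\{\alpha_t\}$ be admissible, and let $\beta\in[0,1)$. From any initial point, Algorithm 1 satisfies (3)*

*(a) almost surely under RR, if $\sum_t\alpha_t^4<\infty$;*

*(b) under every alternating order, if $\sum_t\alpha_t^5<\infty$.*

**Remark 1** The proof also recovers the two known cases under Assumption 1 alone: arbitrary orders with $\sum\alpha_t^3<\infty$, and SGD with $\sum\alpha_t^2<\infty$. Part (a) holds, with the same proof, for independent permutations drawn from any fixed balanced law.

### 3.2 Convergence rate without a known horizon

**Theorem 2** *Let Assumption 1 hold, let $\beta\in[0,1)$, and let $\alpha_t=\gamma/t^{1/3}$ with $\gamma>0$. Under RR or an alternating order,*

$$\frac1T\sum_{t=1}^T\|\nabla F(\tilde x_t)\|^2=\mathcal O\Big(\frac1{T^{2/3}}\Big),$$

*both almost surely and in expectation.*

**Remark 2** The cubes of these stepsizes are not summable, and the bounds of Nguyen et al. (2021) and Tran et al. (2021) lose a logarithmic factor for schedules of this type. Liang and Xu (2025) obtain $o(1/T^{2/3-\epsilon})$ for the minimum iterate, and reach the exponent $2/3$ with a stepsize that depends on $T$. We do not optimize the dependence on $n$.

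## 4. Necessity of the Stepsize Conditions

In this section $\beta=0$. The proofs are in Appendix C.

### 4.1 Divergence of the last iterate

**Theorem 3** *Let $\{\alpha_t\}$ be admissible and let $\epsilon>0$. In each case below there is a problem satisfying Assumptions 1 and 2 on which the iterates started at the origin obey*

$$\lim_{T\to\infty}F(\tilde x_T)=+\infty\qquad\text{and}\qquad\limsup_{T\to\infty}\|\nabla F(\tilde x_T)\|>0.\tag{7}$$

*(a) If $\sum\alpha_t^2=\infty$, then (7) holds for SGD with probability at least $1-\epsilon$. Here $n=d=2$.*

*(b) If $\sum\alpha_t^3=\infty$, then (7) holds for every fixed order. Here $n=3$ and $d=2$.*

*(c) If $\sum\alpha_t^4=\infty$, then (7) holds for RR with probability at least $1-\epsilon$. Here $n=d=2$.*

*(d) If $\sum\alpha_t^5=\infty$, then (7) holds for every sequence of permutations. Here $n=d=3$.*

*In each case, $nL\alpha_1$ can be made smaller than any prescribed positive number.*

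**Remark 3** Two mechanisms explain the exponents. A persistent non-conservative force of size $\alpha^\ell$ pushes the iterate up a slope of size $\alpha^\ell$, which raises the loss by about $\alpha^{2\ell+1}$ per epoch. A fixed order produces such a force with $\ell=1$, and no order can remove the one with $\ell=2$. A centered random displacement of size $\alpha^m$ can be converted by a ratchet into a rise of about $\alpha^{2m}$. SGD has $m=1$ and RR has $m=2$.

### 4.2 Exact conditions

Theorems 1 and 3 and Remark 1 combine into the following characterization.

**Corollary 1** *Let $\beta=0$ and let $\{\alpha_t\}$ be admissible. Set $q=2$ for SGD, $q=3$ for IG and SO, $q=4$ for RR, and $q=5$ for the alternating order. For each scheme, the following are equivalent.*

*(i) $\sum_t\alpha_t^q<\infty$.*

*(ii) Property (3) holds almost surely, from every initial point, on every problem satisfying Assumption 1.*

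*(iii) The iterates are almost surely bounded, from every initial point, on every problem satisfying Assumptions 1 and 2.*

*Moreover, some rule for choosing permutations guarantees (ii) if and only if $\sum_t\alpha_t^5<\infty$. This includes rules with full knowledge of the problem.*

## 5. Conclusion

We have found the exact analogue of the Robbins-Monro condition for the standard shuffling schemes on smooth, lower bounded finite sums. Reshuffling permits strictly slower decay than a fixed order, and alternating a permutation with its reverse is optimal among all orders. Sufficiency holds for every momentum parameter, while necessity is proved for $\beta=0$. Whether momentum and a suitable order can together pass the barrier $q=5$ remains open.

## Appendix A. Basic Estimates of SMG

Assumption 1 is in force in Appendices A and B.

**Lemma 3** *Let $0\le a,a'\le1/(nL)$. Then $G$ is $L$-Lipschitz, $b_a^\pi$ is $2L$-Lipschitz, $b_0^\pi=\nabla F$, $\Phi_0=F$, and*

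$$\|b_a^\pi-b_{a'}^\pi\|\le nL|a-a'|\,G,\qquad|\Phi_a-\Phi_{a'}|\le5nL|a-a'|\,F.$$

**Proof** The map $s_i^\pi$ is $nL$-Lipschitz and $\|s_i^\pi\|\le nG$. All claims but the last follow from this and the definitions. Since $\|\nabla f_i(x-as_i^\pi)\|\le\|\nabla f_i(x)\|+G(x)$, differentiating (5) in $a$ gives

$$|\partial_a\Phi_a|\le2nG^2+nG^2/4\le5nLF,$$

where we used (4). ■

**Lemma 4** *Let $\eta_t=(1-\beta)h_t+\beta h_{t+1}$. Then $L(\hat x_{t-1}-\hat x_t)=\eta_tv_t$. If $h_t\le1/2$, then also*

$$\|v_t-b_{a_t}^{\pi^t}(\hat x_{t-1})\|\le2h_t\|v_{t-1}\|+2h_t^2G(\hat x_{t-1}).$$

**Proof** The first identity follows from $\tilde x_t-\tilde x_{t-1}=-n\alpha_t(\beta v_{t-1}+(1-\beta)v_t)$.

For the estimate, write $x=\hat x_{t-1}$, $v=v_{t-1}$ and $G=G(x)$, and drop the index $t$. The inner iterates are

$$x_i=x+(n-i)\beta\alpha v-a\sum_{j<i}g_j.$$

Let $D=L\max_{i<n}\|x_i-x\|$. Each $g_j$ is within $D$ of $\nabla f_{\pi(j+1)}(x)$. Hence $D\le h(\|v\|+G+D)$, and so $D\le2h(\|v\|+G)$. The same formula gives

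$$L\big\|x_i-\big(x-as^\pi_{\pi(i+1)}(x)\big)\big\|\le h\|v\|+hD\le2h\|v\|+2h^2G.$$

Apply smoothness and average over $i$. ■

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Put

$$w=x'-x,\quad p_i=\nabla f_i(x),\quad r_i=\nabla f_i(x')-p_i,\quad s_i=s_i^\pi(x),\quad s_i'=s_i^\pi(x').$$

Then $\|r_i\|\le L\|w\|$ and $a\|s_i'-s_i\|\le h\|w\|$. By smoothness, up to an error of at most $2L\|w\|^2$,

$$f_i(x'-as_i')-f_i(x-as_i)\quad\text{equals}\quad\langle\nabla f_i(x-as_i),w\rangle-a\langle\nabla f_i(x-as_i),s_i'-s_i\rangle.$$

Since $\|\nabla f_i(x-as_i)-p_i\|\le hG(x)$, replacing the gradient in the last inner product by $p_i$ costs at most $h^2G(x)\|w\|$. Because $P$ is balanced, $\mathbb E(s_i'-s_i)=\frac12\sum_{j\ne i}r_j$. Up to these two errors, the first term of (5) therefore changes by

$$\langle b_a(x),w\rangle-\frac a{2n}\sum_{i\ne j}\langle p_i,r_j\rangle.$$

The second term of (5) changes by exactly

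$$\frac a{2n}\sum_{i\ne j}\langle p_i,r_j\rangle+\frac a{4n}\sum_{i\ne j}\langle r_i,r_j\rangle.$$

The mixed sums cancel. The remaining term is at most $L\|w\|^2/4$ in absolute value. ■

### B.2 Proof of Lemma 2

Let $\delta=h-h_+\in[0,h]$, and assume $h\le1/10$. Lemma 3 gives

$$\Phi_a\ge F/2,\qquad\Phi_{a_+}\le(1+10\delta)\Phi_a,\qquad\|b^\pi_a(x)-b\|\le2hG.\tag{8}$$

In particular, $\Lambda\ge LF(x)/2\ge G^2/4$.

**Step 1: the displacement of a block.** We claim that every epoch $s$ of the block satisfies

$$\|v_s\|\lesssim\|b\|+h\|v\|+hG.\tag{9}$$

We also claim that

$$w:=L(x-x_+)=\eta b+\xi+e,\qquad\|e\|\le E:=C\big(h^2\|b\|+h^2\|v\|+(h^3+h\delta)G\big),\tag{10}$$

where $\eta\in[(1-\beta)h,2h]$ is deterministic and $\|\xi\|\le2h^2G$. The vector $\xi$ has conditional mean zero under RR, and it vanishes under the alternating order.

For the first epoch of a block, (9) follows from Lemma 4 and (8). For a one-epoch block, (10) follows in the same way, with $\eta=\eta_t$ and $\xi=\eta_t(b_a^{\pi^t}(x)-b)$.

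Now consider the alternating order. We have $L\|\hat x_t-x\|\le h\|v_t\|$. Apply Lemma 4 to epoch $t+1$, and use Lemma 3 to replace $(\hat x_t,a_{t+1})$ by $(x,a)$. This yields

$$\|v_{t+1}-b_a^{\bar\pi}(x)\|\lesssim h\|v_t\|+(h^2+\delta)G\lesssim h\|b\|+h\|v\|+(h^2+\delta)G,$$

which proves (9) for the second epoch. Since $b_a^\pi(x)+b_a^{\bar\pi}(x)=2b$, the vector $w=\eta_tv_t+\eta_{t+1}v_{t+1}$ equals

$$(\eta_t+\eta_{t+1})b+(\eta_t-\eta_{t+1})\big(b_a^\pi(x)-b\big)$$

up to an error of the size allowed in (10). The second term has norm at most $2h\delta G$, because $0\le\eta_t-\eta_{t+1}\le\delta$. This proves (10) with $\xi=0$.

**Step 2: descent.** Lemma 1 gives

$$L\Phi_a(x_+)\le L\Phi_a(x)-\langle b,w\rangle+3\|w\|^2+h^2G\|w\|.$$

Insert (10) and use

$$\|b\|E\le\tfrac\eta8\|b\|^2+\tfrac{2E^2}{\eta},\qquad h^2G\eta\|b\|\le\tfrac\eta8\|b\|^2+2\eta h^4G^2,\qquad h^2GE\le h^5G^2+\tfrac{E^2}h,$$

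together with

$$E^2/h\lesssim h^3\|b\|^2+h^3\|v\|^2+(h^5+\delta)G^2.$$

The terms that involve $\xi$ contribute at most $-\langle b,\xi\rangle+Ch^4G^2$. They are absent for the alternating order. Under RR, the inner product has conditional mean zero. For arbitrary orders, it is at most $\frac\eta8\|b\|^2+Ch^3G^2$. In all three cases,

$$\mathbb E[L\Phi_a(x_+)\mid\text{past}]\le L\Phi_a(x)-\tfrac\eta2\|b\|^2+C_1\big(h^2\|b\|^2+h^3\|v\|^2+(h^q+\delta)G^2\big),$$

where $C_1$ depends only on $\beta$.

Set $K=2C_1$. By (9),

$$Kh_+^3\|v_+\|^2\lesssim h^3\|b\|^2+h^5\|v\|^2+h^5G^2.$$

Add the last two inequalities and use $G^2\le4\Lambda$. For sufficiently small $\bar h$,

$$\mathbb E\big[L\Phi_a(x_+)+Kh_+^3\|v_+\|^2\mid\text{past}\big]\le\big(1+C(h^q+\delta)\big)\Lambda-ch\|b\|^2.$$

By (8), replacing $a$ by $a_+$ costs a factor of at most $1+10\delta$. This proves (6). ■

### B.3 Proof of Theorem 1

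Start from a block with $h\le\bar h$. The differences $h-h_+$ telescope, so Proposition 1 applies to (6). Almost surely, $\Lambda$ converges and

$$\sum_{\text{blocks}}h\|b\|^2<\infty.\tag{11}$$

Fix such a trajectory. The values $F(x)$ and $G$ are bounded along the blocks, and $\|b\|\le2G$. Since $h\to0$, (9) shows that $\{v_t\}$ is bounded. Lemma 3 then gives $\Lambda-LF(x)\to0$, so $F(x)$ converges. For each epoch $s$ of a block, Lemmas 3 and 4 and (9) give

$$L\|\tilde x_s-x\|+\|\nabla F(\tilde x_s)-b\|\lesssim h(G+\|v\|).\tag{12}$$

Hence $F(\tilde x_s)$ converges as well.

Suppose that $\|\nabla F(x)\|\ge3\epsilon>0$ at infinitely many blocks. The vector $\nabla F(x)$ changes by $\mathcal O(h)$ per block, $\|b-\nabla F(x)\|\to0$, and $\sum_{\text{blocks}}h=\infty$. Each sufficiently late such block therefore starts a run of blocks on which $\|b\|\ge\epsilon$, and over which $\sum h$ exceeds a fixed positive number. This contradicts (11). Thus $\nabla F(x)\to0$, and (12) gives (3).

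The argument applies unchanged with $q=3$. For SGD, smoothness gives

$$\mathbb E[F(\tilde x_t)\mid\text{past}]\le(1+L^2\alpha_t^2)F(\tilde x_{t-1})-\alpha_t\|\nabla F(\tilde x_{t-1})\|^2.$$

Proposition 1 and the preceding paragraph then apply, since bounded values of $F$ force steps of length $\mathcal O(\alpha_t)$. This proves Remark 1. ■

### B.4 Proof of Theorem 2

Here $\sum\alpha_t^4<\infty$. Sum the square of (12) over the blocks with $h\le\bar h$ that begin by epoch $T$. These blocks have $h\ge h_T$, so

$$\sum_{t\le T}\|\nabla F(\tilde x_t)\|^2\le\mathcal O(1)+\frac C{h_T}\sum_{\text{blocks}}h\|b\|^2+C\sum_{\text{blocks}}h^2(G^2+\|v\|^2).$$

By (11) and the boundedness of $G$ and $v$, the right side is almost surely $\mathcal O(T^{1/3})$.

The finitely many earlier epochs have finitely many possible outcomes. Taking expectations in (6) therefore bounds $\mathbb E\Lambda$, $\mathbb EG^2$ and $\sum h\,\mathbb E\|b\|^2$ uniformly. Then (9) bounds $\mathbb E\|v\|^2$, and the same estimate holds in expectation. ■

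## Appendix C. Proofs for Section 4

Multiplying all losses by a constant has the same effect as multiplying all stepsizes by it. The smoothness constants of our examples are absolute. We may therefore assume that $\alpha_1$ is as small as we wish, which also gives the last assertion of Theorem 3. Constants in $\mathcal O(\cdot)$ are absolute in this appendix.

### C.1 A ramp adapted to the stepsizes

**Lemma 5** *Let $\ell\in\{1,2\}$ and $\sum\alpha_t^{2\ell+1}=\infty$. There is an even function $V$ with $V(z)\to\infty$ as $|z|\to\infty$, such that $V'$ is $2$-Lipschitz, $|V'|\le1$, and $V'\le-1/2$ along a sequence tending to $+\infty$. It has the following property.*

*Let the reals $z_i^t$ satisfy $z_0^1=0$, $z_0^{t+1}=z_3^t=:z_t$ and $|z_i^t-z_0^t|\le1/2$. If, for all $T$,*

$$z_T\ge\sum_{t\le T}\alpha_t\Big(\frac{\alpha_t^\ell}{10}-\frac32\sum_{i=0}^2\max\{V'(z_i^t),0\}\Big)-\frac12,\tag{13}$$

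*then $z_T\to+\infty$.*

**Proof** Let $Z_t=\frac1{20}\sum_{s\le t}\alpha_s^{\ell+1}$, which tends to infinity. Put $\varphi=\alpha_t^\ell/100$ on $[Z_{t-1},Z_t)$. Then $\varphi$ is non-increasing and $\int_0^\infty\varphi=\infty$.

Let $V'=0$ on $[0,1]$, let $V'(z)=\int_{z+1}^{z+2}\varphi$ for $z\ge2$, and interpolate linearly on $[1,2]$. Subtract from $V'$ infinitely many disjoint tents $\max\{1-|z-\zeta_j|,0\}$, with centers $\zeta_j\ge3$ so sparse that $V$ still tends to infinity. Extend $V$ evenly.

By construction, $V'(z)\le\alpha_t^\ell/100$ whenever $z\ge Z_{t-1}-1$. Induction using (13) now gives $z_T\ge Z_T-1/2$. ■

The examples for parts (b) and (d) have variables $(y,z)$ and three losses. Each loss is $\frac12\|y\|^2+V(z)$ plus a smooth function that is periodic in $z$ and compactly supported in $y$. Assumptions 1 and 2 follow. We specify the losses on $\{\|y\|\le1\}$ and extend them using a fixed smooth cutoff in $y$.

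On this set, all gradients are bounded, and $\nabla_yF=Q(z)y$ for a symmetric matrix $Q(z)$ with spectrum in $[1/3,3]$. Inner iterates move by $\mathcal O(\alpha_t)$, so the $y$-components of the epoch outputs satisfy

$$\|y_t\|\le(1-\alpha_t)\|y_{t-1}\|+C\alpha_t^2.$$

Since $y_0=0$, induction gives $\|y_t\|\le C\alpha_1$, and the run never leaves $\{\|y\|<1\}$. Convexity of the square also gives $\|y_t\|^2\le(1-\alpha_t)\|y_{t-1}\|^2+C\alpha_t^3$. With $\rho_t=\|y_{t-1}\|+\alpha_t$, we obtain

$$\rho_t\le C\alpha_1,\qquad\sum_{t\le T}\alpha_t\rho_t^2\le C\sum_{t\le T}\alpha_t^3.\tag{14}$$

In both examples, $\partial_zF=V'+\mathcal O(\|y\|^2)$. If $z_T\to\infty$, the epoch outputs pass arbitrarily close to far-away points where $V'\le-1/2$, and (7) follows. It thus suffices to verify (13).

### C.2 Proof of Theorem 3(b)

Take $\ell=1$ and $y\in\mathbb R$. Put

$$f_k(y,z)=\tfrac12y^2-y\,c_k(z)+V(z),\qquad c_k(z)=\cos(z-2\pi k/3),\qquad k=1,2,3.$$

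A step on $f_k$ changes $y$ by $\alpha(c_k-y)$ and $z$ by $\alpha(yc_k'-V')$.

Consider epoch $t$ with order $(k_1,k_2,k_3)$. Before step $i$,

$$y=y_{t-1}+\alpha_t\sum_{j<i}c_{k_j}(z_{t-1})+\mathcal O(\alpha_t\rho_t).$$

Since $\sum_kc_k'=0$, it follows that

$$z_t-z_{t-1}=\alpha_t^2\sum_{j<i}(c_{k_j}c_{k_i}')(z_{t-1})-\alpha_t\sum_{i=0}^2V'(z_i^t)+\mathcal O(\alpha_t^2\rho_t).$$

The function $\sum_{j<i}c_{k_j}c_{k_i}$ is the constant $-3/4$. Therefore

$$\sum_{j<i}c_{k_j}c_{k_i}'=\frac12\sum_{j<i}\big(c_{k_j}c_{k_i}'-c_{k_i}c_{k_j}'\big)=\frac12\sum_{j<i}\sin\frac{2\pi(k_i-k_j)}3.$$

This equals $\sqrt3/4$ for each even permutation. By (14), inequality (13) holds when $\alpha_1$ is small.

The reflection $z\mapsto-z$ exchanges $f_1$ and $f_2$ and fixes $f_3$. For odd permutations we therefore obtain $z_T\to-\infty$, and again (7). ■

### C.3 Proof of Theorem 3(d)

Take $\ell=2$ and $y\in\mathbb R^2$. Let $w=(w_1,w_2)$ be the coordinates of $y$ in the rotating frame $(\cos z,\sin z)$, $(-\sin z,\cos z)$. Then $\partial_zw=(w_2,-w_1)$. Put

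$$f_k(y,z)=\phi_k(w)+V(z),\qquad\phi_k(w)=\tfrac12w_1^2+\tfrac12(w_1+w_2)^2-c_kw_1,\qquad(c_1,c_2,c_3)=(1,-2,1).$$

The eigenvalues of $Q(z)$ are $(3\pm\sqrt5)/2$, as required. Define $u=w_1+w_2$ and $R=w_2u$.

Consider one step on $f_k$, and write $\alpha=\alpha_t$ and $\rho=\rho_t$. In the old frame, $w$ changes by

$$d_1=\alpha c_k+\mathcal O(\alpha\rho),\qquad d_2=-\alpha u.$$

The change in $z$ is $\Delta z=w_2d_1-w_1d_2-\alpha V'(z)$. Let $\tilde u$ and $\tilde R$ be the values of $u$ and $R$ at $w+(d_1,d_2)$. Then $\tilde R-R=w_2(d_1+d_2)+d_2\tilde u$, which gives the exact identity

$$\Delta z-(\tilde R-R)+\alpha V'=\alpha u(u+\tilde u)=\frac\alpha2(u+\tilde u)^2+\frac\alpha2(u^2-\tilde u^2).$$

Passing to the new frame rotates a vector of length $\mathcal O(\rho)$ by the angle $|\Delta z|=\mathcal O(\alpha\rho+\alpha|V'|)$. The true new values $u^+$ and $R^+$ thus satisfy $u^+-u=\alpha c_k+\mathcal O(\alpha\rho)$ and

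$$\Delta z-(R^+-R)=\frac\alpha2(u+u^+)^2+\frac\alpha2\big(u^2-(u^+)^2\big)-\alpha V'+\mathcal O\big(\alpha\rho^3+\alpha\rho^2|V'|\big).\tag{15}$$

Let $u_0,u_1,u_2$ be the first three values of $u$ in an epoch. The sum of any two of the $c_k$ has absolute value at least one. Hence, whatever the order,

$$(u_0+u_1)^2+(u_1+u_2)^2\ge\tfrac12(u_2-u_0)^2\ge\tfrac25\alpha^2.$$

Now sum (15) over the first $T$ epochs.

- The squares contribute at least $\frac15\sum_{t\le T}\alpha_t^3$.
- By summation by parts and monotonicity of the stepsizes, the differences of squares contribute at least $-\alpha_1\sup u^2$.
- The increments of $R$ telescope to $\mathcal O(\alpha_1^2)$.
- By (14), the errors $\mathcal O(\alpha\rho^3)$ total at most $C\alpha_1\sum_{t\le T}\alpha_t^3$.
- The terms containing $V'$ are at least $-\frac32\alpha\max\{V',0\}$ at each step.

For small $\alpha_1$, these bounds give (13) for every sequence of permutations. ■

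### C.4 Proof of Theorem 3(a) and (c)

Let $m=1$ for SGD and $m=2$ for RR, so that $\sum\alpha_t^{2m}=\infty$. We use the two losses

$$f_\pm(u,z)=\tfrac12(u\mp1)^2+W(u,z).$$

A *round* is one SGD step or one RR epoch. In both cases,

$$u_t=(1-\alpha_t)^mu_{t-1}+\alpha_t^m\xi_t+e_t,\qquad|e_t|\le m\alpha_t\max|\partial_uW|.\tag{16}$$

Here the $\xi_t$ are independent uniform signs, and the maximum is over the points used in round $t$. We will design $W$ so that the fluctuations of $u$ open two kinds of gates, through which $z$ passes uphill.

**Step 1: levels.** The *duration* of a set of rounds is the sum of their stepsizes, and elapsed time is measured in the same way. Let level $k$ consist of the rounds with $2^{-k-1}<\alpha_t\le2^{-k}$. Denote its duration by $S_k$, and put $\sigma_k=2^{-k(m-1/2)}$.

For a large $k_0$, let $\mathcal K=\{k\ge k_0:S_k\ge k^2\}$. Since $\sum_k\sigma_k^2S_k\ge\sum_t\alpha_t^{2m}$ and $\sum_kk^2\sigma_k^2<\infty$, we have

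$$\sum_{k\in\mathcal K}\sigma_k^2S_k=\infty.\tag{17}$$

**Step 2: the driving signal.** On a level $k\in\mathcal K$, define

$$U_t=(1-\alpha_t)^mU_{t-1}+\alpha_t^m\xi_t/\sigma_k,$$

starting from zero. Cut the level into $N\ge S_k/8$ consecutive windows with durations in $[6,7]$, discarding a remainder. Call a window *good* if both of the following hold, with time measured from its start:

- $U\in[2,35]$ at the beginning of every round that starts at a time in $[1,3]$;
- $U\in[-35,-2]$ at the beginning of every round that starts at a time in $[4,6]$.

*Claim.* There is an absolute $p_0>0$ such that, for large $k$, at least $p_0S_k$ windows are good with probability at least $1-C/S_k$.

Within a window, $U$ is its damped initial value plus a process $X$ that is independent of the past. We first show that the event

$$X\in(18,19)\text{ on }[1,3],\qquad X\in(-19,-18)\text{ on }[4,6]\tag{18}$$

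has probability at least some absolute $p>0$ for all large $k$.

Otherwise, there are windows with $k\to\infty$ along which this probability tends to zero. Let $D$ be the running product of the factors $(1-\alpha_t)^m$ in such a window. It converges uniformly to $e^{-m\tau}$, where $\tau$ is elapsed time. The process $X/D$ is a sum of independent centered variables of size $\mathcal O(2^{-k/2})$, whose variances lie between $\alpha_t/8$ and $C\alpha_t$. Along a subsequence, its variance function converges uniformly to a continuous, strictly increasing function $\nu$.

The invariance principle for triangular arrays under the Lindeberg condition (Prokhorov, 1956) now applies. It shows that the interpolated process $X$ converges in law in $C[0,6]$ to $e^{-m\tau}\mathcal B(\nu(\tau))$, where $\mathcal B$ is a Brownian motion. This law charges every nonempty open set of continuous paths starting at zero. Since (18) is such a set, the portmanteau theorem gives a contradiction.

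Next, let $Y_j$ and $X_j$ be the values of $U$ and $X$ at the end of window $j$, with $Y_0=0$. The $X_j$ are independent, $\mathbb EX_j^2\le7$, and $|Y_j|\le|Y_{j-1}|/2+|X_j|$. By Chebyshev's inequality, with probability at least $1-7/N$,

$$\sum_j|Y_j|\le2\sum_j|X_j|\le8N.$$

On this event, at least half of the windows start with $|U|\le16$. Any such window in which (18) occurs is good.

Write $A_j$ for the event (18) in window $j$. The martingale

$$\sum_j\mathbf 1_{\{|Y_{j-1}|\le16\}}\big(\mathbf 1_{A_j}-\mathbb P(A_j)\big)$$

has variance at most $N$. It is therefore at least $-pN/4$ with probability at least $1-16/(p^2N)$. The claim follows with $p_0=p/32$.

**Step 3: the function $W$.** Fix a smooth $B\ge0$ supported in $[1/8,3/8]$ with $\int B=1$. Fix a smooth odd $\chi$ supported in $[-40,40]$, with $|\chi|\le1$, $|\chi'|\le2$, and $\chi=1$ on $[1,36]$.

A *cell* of level $k$ is an interval of the $z$-axis of length $r_k=\sigma_k/4$. In terms of its normalized coordinate $s\in[0,1]$, set

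$$V'(z)=r_k\big(B(s)+B(s-\tfrac12)-1\big),$$

$$W(u,z)=V(z)+mr_k^2\,\chi\Big(\frac u{\sigma_k}\Big)\int_0^s\big(B(\tau-\tfrac12)-B(\tau)\big)\,d\tau.$$

Across a cell, $V$ rises by $r_k^2$. The second term of $W$ vanishes near both ends of the cell. We also have $|\partial_uW|\le\sigma_k/4$ and

$$-\partial_zW=r_k\big[1+(m\chi-1)B(s)-(m\chi+1)B(s-\tfrac12)\big].\tag{19}$$

Starting at $z=0$, place $J_k=\lfloor p_0S_k/4\rfloor$ consecutive cells for each $k\in\mathcal K$, in increasing order of $k$. Between successive levels $k'<k$ of $\mathcal K$, insert a *connector* on which $W=V$. On it, $-V'$ rises with slope $1$ from $r_{k'}$ to a peak $H_k\in\{r_{k'},1\}$, and then falls with slope $-1$ to $r_k$.

A connector lowers $V$ by at most $H_k^2$. By (17), we can take $H_k=1$ infinitely often, but so rarely that $V(z)\to\infty$. For $z\le0$, put $W=V$ and $V'(z)=z-r_{\min\mathcal K}$.

The gradient of $W$ is continuous, and its second derivatives are bounded on all pieces by an absolute constant. Moreover, $|W-V|\le1$ and $\|\nabla f_\pm-\nabla F\|=1$. Assumptions 1 and 2 hold.

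**Step 4: the iterates climb.** Call the endpoints and midpoints of cells *checkpoints*. By (19), $z$ can decrease only at points of a level-$k$ cell that are at least $r_k/8$ away from every checkpoint. Such a step has length at most $C\alpha_1r_k<r_k/8$. Thus $z$ never crosses a checkpoint backwards, whatever $u$ does. In addition, (16) gives $|u_t|\le2$ for all $t$.

Choose $k_0$ so large that the claim holds on all levels of $\mathcal K$ simultaneously with probability at least $1-\sum_{k\ge k_0}C/k^2\ge1-\epsilon$. On this event, we show by induction that $z$ has passed all cells of level $k$ by the end of level $k$.

By the induction hypothesis, $z$ has passed all earlier cells when level $k$ begins. Hence $|\partial_uW|\le\sigma_k/4$ at all points used during this level. After elapsed time $\tau$ in the level, (16) gives

$$|u/\sigma_k-U|\le2e^{-\tau}/\sigma_k+1/2,$$

which is at most $1$ once $\tau\ge2k$.

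On the connector, the speed $-V'$ lies in $[r_k,1]$. Each step within the rising part multiplies it by $1+\alpha_t$, and each step within the falling part multiplies it by $1-\alpha_t$. The connector is therefore crossed in time $\mathcal O(k)$. We discard the first $\mathcal O(k)$ windows, which covers both delays.

Consider a remaining good window that begins with $z$ in the first half of a level-$k$ cell. Suppose that $z$ does not reach the next checkpoint during the window. Each round that starts at a time in $[1,3]$ then has $u/\sigma_k\in[1,36]$, so its first step has $\chi=1$.

- If $m=1$, (19) shows that the round advances $z$ by $\alpha_tr_k$.
- If $m=2$, the second step is taken at a point with $|u|\ge\alpha_t-37\sigma_k>40\sigma_k$, provided $k_0$ is large. There $\chi=0$. With $s_0,s_1$ the normalized positions of the two steps, the round advances $z$ by $\alpha_tr_k(2+B(s_0)-B(s_1))$. This is at least $\alpha_tr_k$, because $|s_1-s_0|=\mathcal O(\alpha_t)$.

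These rounds have total duration greater than $1$, whereas the half-cell has length $r_k/2$. This is a contradiction. If $z$ begins in the second half of a cell, the same argument applies to the times in $[4,6]$, with $\chi=-1$.

Each remaining good window therefore carries $z$ to a new checkpoint until the cells of level $k$ are exhausted. Since $S_k\ge k^2$, there are at least $p_0S_k-\mathcal O(k)\ge2J_k$ such windows when $k_0$ is large. This completes the induction.

Consequently $z_t\to\infty$, and $F(\tilde x_t)\ge V(z_t)-1\to\infty$. Each round moves $z$ by $\mathcal O(\alpha_t)$, so the outputs pass arbitrarily close to the peaks with $H_k=1$. At those peaks $\partial_zF=-1$, which proves (7). ■

### C.5 Proof of Corollary 1

Theorem 1 and Remark 1 show that (i) implies (ii). Coercivity shows that (ii) implies (iii). If (i) fails, the corresponding part of Theorem 3 contradicts (iii). The final assertion follows from Theorem 1(b) and Theorem 3(d). ■
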